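\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb R}

\title{Beyond Sampling: Recovering Input-Convex Multi-Layer Polynomial Networks from Hessians on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Chen, Ding and Fang recently proved that the weights of an input-convex polynomial network can be learned from function-value queries. For depth $L$, activation degree $k$, input dimension $d$, width $r$ and accuracy $\delta$, their algorithm uses $\widetilde O_{k,L}(dr+r^{L^2+O(L)}\delta^{-2\mathrm e})$ queries, up to conditioning and spectral-gap factors. Their proof rests on a noisy Hit-and-Run sampler and on perturbation bounds for moment matrices. We give a short proof using the chain rule, interpolation and linear algebra. Along a random line, the Hessian of the network loses rank exactly where a first-layer neuron vanishes, and the kernels at these points determine the layer. Repeating this step recovers every weight with $O_{k,L}(dr)$ queries in polynomial time. The number of queries does not depend on the accuracy or the conditioning, and no spectral gap is assumed.
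\end{abstract}

\section{Introduction}

A depth-$L$ network with activation $t\mapsto t^k$ computes a polynomial of degree $k^{L-1}$. Interpolating it in $d$ variables takes on the order of $d^{k^{L-1}}$ queries, although the network has far fewer weights. \citet[Theorem~5.1]{tang} showed that this cost can be avoided when $k\ge4$ is even and the weights above the first layer are nonnegative. With probability $0.99$, their algorithm ASPIRE finds all weights to accuracy $\delta$ in polynomial time, using
\begin{equation}\label{eq:old}
\widetilde O_{k,L}\bigl(dr+r^{L^2+O(L)}\gamma^{O(L)}\kappa^{O(L^2)}\delta^{-2\mathrm e}\bigr)
\end{equation}
queries. Here $r$ is the largest hidden width, $\kappa$ measures conditioning, and $\gamma^{-1}$ is an assumed spectral gap.

ASPIRE reads each layer, except the last hidden one, from two moment matrices of the uniform distribution on a sublevel set. These moments can only be estimated, so all later layers are seen through an inexact oracle. The proof, in Appendices~A--G of that paper, therefore develops a mixing theorem for Hit-and-Run under oracle noise. It also needs concentration and perturbation bounds for moments, subspaces and eigenvectors, and a separate method for the last hidden layer.

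We replace the moments by something that can be computed exactly. If $w_1,\dots,w_r$ are the first-layer weight vectors of the target $f^\star$, then at every real point $x$,
\begin{equation}\label{eq:idea}
\ker\nabla^2f^\star(x)=\{v:\ w_i^\top v=0\text{ for every $i$ with }w_i^\top x\ne0\}.
\end{equation}
A neuron that vanishes at $x$ contributes no curvature, because $k>2$. Every other neuron contributes positive curvature, and convexity prevents the deeper layers from cancelling it. A random line crosses the hyperplanes $w_i^\top x=0$ one at a time. The crossings are the real zeros of one univariate determinant, and the kernels there give vectors dual to the $w_i$. We then remove the layer and repeat.

This proves the recovery theorem of Tang et al., by a different algorithm, with only the first term of \eqref{eq:old} and without the spectral gap. Section~\ref{sec:proof} contains the whole proof. Like ASPIRE, our algorithm treats radicals and eigenvalue problems as exact operations. Appendix~\ref{app} shows that the query bound also holds when these operations are forbidden.

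\section{Related Work}

\paragraph{Input-Convex Polynomial Networks.}
Input-convex architectures are due to \citet{amos}. The setting of this paper comes from \citet{tang}, whose proof is the only earlier one we know of. We keep their plan of working layer by layer, computing derivatives by interpolation, and inverting known layers to query the rest of the network. Their inversion passes through complex inputs, whereas ours uses a real shift. The chain-rule identity \eqref{eq:chain} also appears in their Appendix~E, where it bounds the Hessian from below at points with positive coordinates. We use it at points where a coordinate is zero. For identifiability of deep polynomial networks without sign constraints, see \citet{usevich} and \citet{kohn}.

\paragraph{Hessian Determinants.}
The closest method is that of \citet{kayal}, who recovers a sum of powers of independent linear forms by factoring its Hessian determinant. This is the case of one hidden layer, and the idea of finding neurons in the Hessian determinant is his. \citet{koiran} review that algorithm and discuss the role of root finding in its computational model. Our contribution is the observation that, under input convexity, the \emph{real} zeros of the determinant identify the first layer at every depth.

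\paragraph{Parameter Recovery from Queries.}
Searching along a line for points where a single neuron vanishes, and then peeling off layers, is a familiar way to extract ReLU networks \citep{rolnick,carlini}. There the signal is a jump in the gradient, while here it is a drop in the rank of the Hessian. For smooth networks with two hidden layers, \citet{fornasier} use Hessians in another way, by looking for nearly rank-one matrices in their span.

\section{Problem Setup and Preliminaries}

Let $L\ge3$, and let the widths
\[
d=r_0\ge r=r_1\ge\dots\ge r_{L-1}>r_L=1
\]
be known. The unknowns are the matrices $W_\ell\in\R^{r_{\ell-1}\times r_\ell}$ for $1\le\ell\le L$, where $W_L=a$ is the vector of output weights. We write $u^{\odot k}$ for a coordinatewise power, $e_i$ for a standard basis vector, and $\mathbf1$ for the all-ones vector.

\begin{definition}[Suffix networks]
Set $F_L(y)=a^\top y$ and
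\[
F_\ell(x)=F_{\ell+1}\bigl((W_\ell^\top x)^{\odot k}\bigr),\qquad x\in\R^{r_{\ell-1}},\quad 1\le\ell\le L-1.
\]
The polynomial $F_\ell$ is homogeneous of degree $q_\ell=k^{L-\ell}$. The target is $f^\star=F_1$, and a query reveals its value at a chosen point of $\R^d$.
\end{definition}

A \emph{relabeling} of layer $\ell$ applies one permutation to the columns of $W_\ell$ and to the rows of $W_{\ell+1}$. Relabelings, and sign changes of columns of $W_1$, preserve both $f^\star$ and the assumptions below.

\subsection{Assumptions}

We use Assumptions~3.2--3.4 of \citet{tang}. Their Assumption~3.5, the spectral gap, is not needed.

\begin{assumption}[Evenness and nonnegativity]\label{ass:sign}
$k\ge4$ is even, and $W_2,\dots,W_L$ have nonnegative entries.
\end{assumption}

\begin{assumption}[Normalization]\label{ass:norm}
Each column of $W_1$ has Euclidean norm one. Each column of $W_2,\dots,W_L$ sums to one.
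\end{assumption}

\begin{assumption}[Conditioning and row balance]\label{ass:cond}
For $\ell\le L-1$, the matrix $W_\ell$ has full column rank and condition number at most $\kappa_0$. For $\ell\ge2$, every row sum of $W_\ell$ is at least $\mu r_\ell/r_{\ell-1}$, where $\mu>0$.
\end{assumption}

Throughout, $\kappa=\max\{2,\kappa_0,\mu^{-1}\}$.

\subsection{Model of Computation}\label{sec:model}

As in \citet{tang}, real arithmetic is exact and has unit cost, and the algorithm may draw uniform random reals. Their algorithm also takes exact $k$-th roots and solves eigenvalue problems for nonsymmetric real matrices exactly (see their Section~4.1 and Algorithm~1). In the main text we allow these two operations as well. The second gives the real zeros of a univariate polynomial, as the real eigenvalues of its companion matrix. Theorem~\ref{thm:arith} uses neither operation.

\section{Algorithm}

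Every hidden layer is recovered by the same procedure. We first describe the two interpolation routines that it needs.

\subsection{Derived Oracles from Function-Value Queries}\label{sec:oracles}

Fix $1\le\ell\le L-1$, write $q=q_\ell$, and suppose that we can evaluate $F_\ell$.

\paragraph{Hessians Along a Line.}
For vectors $b,c,v$, the $i$-th coordinate of $\nabla^2F_\ell(b+tc)\,v$ is the coefficient of $ss'$ in
\[
F_\ell(b+tc+se_i+s'v).
\]
This polynomial in $(t,s,s')$ has degree at most $q$, so it is determined by its values on $\{0,\dots,q\}^3$. Hence $(q+1)^3$ evaluations give that coordinate as an explicit polynomial in $t$.

\paragraph{Suffix Oracles.}
Suppose also that $W_\ell$ is known. For $y\in\R^{r_\ell}$ and $s\ge\|y\|_\infty$, the vector $y+s\mathbf1$ is nonnegative, and the definition of $F_\ell$ gives
\begin{equation}\label{eq:peel}
F_{\ell+1}(y+s\mathbf1)=F_\ell\Bigl(W_\ell(W_\ell^\top W_\ell)^{-1}(y+s\mathbf1)^{\odot1/k}\Bigr).
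\end{equation}
The left side is a polynomial in $s$ of degree at most $q$. We evaluate it at $s=\|y\|_\infty+j$ for $j=0,\dots,q$, and extrapolate to $s=0$. Thus one value of $F_{\ell+1}$ costs $q+1$ values of $F_\ell$, all at real points.

\subsection{Layerwise Recovery}

For $\ell=1,\dots,L-1$ in turn, we run Algorithm~\ref{alg} on $F_\ell$. We then insert its output into \eqref{eq:peel} to obtain an oracle for $F_{\ell+1}$.

\begin{algorithm}[ht]
\caption{Recovery of one hidden layer}\label{alg}
\begin{algorithmic}[1]
\REQUIRE An oracle for $F_\ell$, and the width $m=r_\ell\ge2$.
\STATE Draw $V=(v_1,\dots,v_m)\in\R^{r_{\ell-1}\times m}$ with independent entries uniform on $[0,1]$.
\STATE Interpolate $S(t)=\nabla^2F_\ell(v_1+tv_2)\,V$, and set $A(t)=V^\top S(t)$.
\STATE Find the distinct real zeros $t_1,\dots,t_m$ of $p(t)=\det A(t)$.
\STATE Choose a nonzero $n_i\in\ker A(t_i)$ for each $i$, and set $N=(n_1,\dots,n_m)$.
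\STATE Compute $Z=S(0)\bigl(N^\top A(0)\bigr)^{-1}$.
\STATE Divide each column $z$ of $Z$ by $\|z\|_2$ if $\ell=1$, and by $\mathbf1^\top z$ if $\ell\ge2$.
\ENSURE The resulting matrix $\widehat W_\ell$.
\end{algorithmic}
\end{algorithm}

\subsection{Output Weights}

The last oracle evaluates the linear form $F_L$. We return $\widehat a_i=F_L(e_i)$.

\section{Main Results}

\begin{theorem}[Parameter recovery]\label{thm:main}
Under Assumptions~\ref{ass:sign}--\ref{ass:cond}, the algorithm above makes at most
\[
(k^{L-1}+1)^{L+1}\sum_{\ell=1}^Lr_{\ell-1}r_\ell=O_{k,L}(dr)
\]
real queries to $f^\star$ and runs in polynomial time for fixed $k,L$. With probability one,
\[
\widehat W_\ell=W_\ell\quad(1\le\ell\le L-1),\qquad \widehat a=a,
\]
up to a relabeling of the hidden layers and the signs of the columns of $W_1$.
\end{theorem}

The query count is within \eqref{eq:old} and the error is zero, so Theorem~5.1 of \citet{tang} follows for every $\delta$. The next statement gives the same implication under the narrowest reading of the real-arithmetic model.

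\begin{theorem}[Recovery with arithmetic only]\label{thm:arith}
Suppose that Assumptions~\ref{ass:sign}--\ref{ass:cond} hold, and that $\kappa$ and $0<\delta<1/2$ are given. There is a version of the algorithm that uses only $+,-,\times,\div$, comparisons and uniform random reals, and obeys the same query bound. For fixed $k,L$, it runs in time $\poly(d,\log(\kappa/\delta))$. With probability at least $0.99$, up to the same symmetries,
\[
\max_{1\le\ell\le L-1}\|\widehat W_\ell-W_\ell\|_2\le\delta,\qquad\|\widehat a-a\|_1\le\delta .
\]
\end{theorem}

\section{Proof of the Main Theorem}\label{sec:proof}

Fix $1\le\ell\le L-1$, and write $W=W_\ell$, $m=r_\ell$, $q=q_\ell$ and $\beta=(\kappa d)^{-q}$. In this section it matters only that $\beta$ is positive.

\subsection{The Hessian of a Suffix}

The following lemma is the precise form of \eqref{eq:idea}.

\begin{lemma}[Curvature of each neuron]\label{lem:hess}
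Let $x\in\R^{r_{\ell-1}}$ and $u=W^\top x$. Then $\nabla^2F_\ell(x)=WMW^\top$ for a symmetric matrix $M$ satisfying
\[
M\succeq\beta\diag(u_1^{q-2},\dots,u_m^{q-2})\succeq0,
\qquad
\ker M=\operatorname{span}\{e_i:u_i=0\}.
\]
\end{lemma}

\begin{proof}
Let $g=F_{\ell+1}$. We first show that $g(e_i)\ge\beta$ for every $i$. For $2\le j\le L$, row balance provides in each row $i$ of $W_j$ an entry $(W_j)_{is}\ge\mu/r_{j-1}\ge(\kappa d)^{-1}$. In particular, $F_L(e_i)\ge(\kappa d)^{-1}$. The polynomials $F_2,\dots,F_L$ have nonnegative coefficients, so for $2\le j<L$,
\[
F_j(e_i)\ge F_{j+1}\bigl((W_j)_{is}^k\,e_s\bigr)\ge(\kappa d)^{-q_j}F_{j+1}(e_s).
\]
Since $q_{\ell+1}+\dots+q_L\le q$, iterating gives $g(e_i)\ge\beta$. Now $g(e_i)$ is the coefficient of $y_i^{q/k}$ in $g$, and the other coefficients are nonnegative. Therefore
\begin{equation}\label{eq:grad}
\partial_ig(y)\ge\beta\,y_i^{q/k-1}\qquad\text{for all }y\ge0.
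\end{equation}

Put $y=u^{\odot k}\ge0$ and $U=\diag(u)$. By the chain rule, $\nabla^2F_\ell(x)=WMW^\top$ with
\begin{equation}\label{eq:chain}
M=k^2\,U^{k-1}\,\nabla^2g(y)\,U^{k-1}+k(k-1)\,U^{k-2}\diag\bigl(\nabla g(y)\bigr).
\end{equation}
The first term is positive semidefinite, by downward induction on $\ell$. Indeed, $\nabla^2g=0$ if $\ell=L-1$, and otherwise $\nabla^2g\succeq0$ by the lemma for $\ell+1$. By \eqref{eq:grad} and the evenness of $k$, the second term is at least $\beta U^{q-2}\succeq0$. This proves the inequality.

The inequality shows that a vector in $\ker M$ vanishes at every coordinate $i$ with $u_i\ne0$. Conversely, if $u_i=0$, then both terms of \eqref{eq:chain} annihilate $e_i$, because $k>2$.
\end{proof}

\subsection{Recovery of One Layer}

\begin{proposition}[Exact recovery of one hidden layer]\label{prop:layer}
With probability one, Algorithm~\ref{alg} returns $W$ up to the order of its columns and, if $\ell=1$, their signs.
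\end{proposition}

\begin{proof}
Let $C=V^\top W\in\R^{m\times m}$. Each minor of $C$ has the form $\det(V_I^\top W_J)$, where the subscripts select columns. It is a polynomial in $V$ that is nonzero at $V_I=W_J$. Hence, almost surely, no minor of $C$ vanishes.

At the point $v_1+tv_2$, the vector $u$ of Lemma~\ref{lem:hess} has coordinates
\[
u_i(t)=C_{1i}+tC_{2i}=C_{2i}(t-t_i),\qquad t_i:=-C_{1i}/C_{2i}.
\]
The numbers $t_i$ are well defined, nonzero and distinct, because the minors of orders one and two are nonzero. Let $M(t)$ be the matrix given by the lemma. Then
\[
S(t)=WM(t)C^\top,\qquad A(t)=CM(t)C^\top .
\]
By the lemma, $M(t)$ is invertible for real $t\notin\{t_1,\dots,t_m\}$, and $\ker M(t_i)=\R e_i$. Since $C$ is invertible, the real zeros of $p$ are exactly $t_1,\dots,t_m$. We order the columns of $W$ to match the order in which the algorithm lists these zeros.

Each $C^\top n_i$ is a nonzero multiple of $e_i$, so $D=N^\top C$ is diagonal and invertible. As $M(0)$ is invertible too,
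\[
Z=WM(0)C^\top\bigl(DM(0)C^\top\bigr)^{-1}=WD^{-1}.
\]
By Assumption~\ref{ass:norm}, the last step of the algorithm removes the factor $D^{-1}$, up to signs when $\ell=1$.
\end{proof}

\subsection{Closing the Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that we have an exact oracle for $F_\ell$, as we do for $\ell=1$. By Proposition~\ref{prop:layer}, almost surely $\widehat W_\ell=W_\ell$ after relabeling layer $\ell$ and, if $\ell=1$, changing signs. These changes affect neither $F_\ell$ nor the earlier layers. Formula \eqref{eq:peel} then gives an exact oracle for $F_{\ell+1}$. By induction all hidden layers are recovered, and finally $\widehat a_i=F_L(e_i)=a_i$.

By Section~\ref{sec:oracles}, one value of $F_\ell$ costs at most $(q_1+1)^{\ell-1}$ queries to $f^\star$. A hidden layer $\ell$ uses at most $(q_1+1)^3r_{\ell-1}r_\ell$ values of $F_\ell$, and the output layer uses $r_{L-1}$ values of $F_L$. Summing gives the query bound.

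The polynomial $p$ has degree at most $qm$, so it can be interpolated from $qm+1$ numerical determinants. Its zeros require one eigenvalue problem of order at most $qm$. The remaining work consists of radicals and linear algebra on matrices with at most $d$ rows and columns.
\end{proof}

\section{Conclusion}

In an input-convex polynomial network, the Hessian on one random line determines the first layer. The whole network can therefore be recovered with a number of queries per weight that depends only on $k$ and $L$. The method relies on very accurate function values: the analysis in the appendix tolerates only exponentially small errors, and we make no claim about statistical noise.

\appendix

\section{Recovery with Arithmetic Only}\label{app}

\paragraph{Roadmap.}
This appendix proves Theorem~\ref{thm:arith} and is not used for Theorem~\ref{thm:main}. We replace exact roots by bisection. Extra precision costs no queries and little time, so exponentially crude bounds suffice. Section~\ref{app:cond} bounds the quantities in the exact run, and Section~\ref{app:stable} compares the approximate run with it.

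\paragraph{Notation.}
We keep the notation of Section~\ref{sec:proof}. A number or matrix is \emph{moderate} if its norm is at most $\kappa^{d^c}$ for an integer $c$ depending only on $k,L$. The bounds $K,K_1,K_2$ below are taken of the form $\kappa^{d^c}$, so the algorithm can compute them. Since $\kappa,d\ge2$, sums and products of $\poly(d)$ moderate numbers are moderate, as are determinants of moderate matrices of order at most $d$. By the adjugate formula, such a matrix has a moderate inverse if its determinant has a moderate reciprocal.

The columns of $W$ have Euclidean norm between $d^{-1/2}$ and $1$, so $\sigma_{\min}(W)\ge1/(\kappa\sqrt d)$. For $j\ge2$, the coefficients of $F_j$ are nonnegative and sum to $F_j(\mathbf1)=1$. The columns of $W_1$ have $1$-norm at most $\sqrt d$, so the absolute coefficients of $F_1$ sum to at most $d^{q_1/2}$. It follows that $F_\ell$, $S$ and $A$ have moderate values and derivatives at moderate arguments.

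\subsection{Conditioning of the Exact Run}\label{app:cond}

\begin{lemma}[Quantitative genericity]\label{lem:cond}
There is a moderate $K$ such that the following hold with probability at least $1-1/(100L)$.
\begin{enumerate}
\item[(a)] $|t_i|\le K-1$ for all $i$, and $|t_i-t_j|\ge1/K$ for $i\ne j$.
\item[(b)] $p(t)\ge K^{-1}\prod_i(t-t_i)^{q-2}$ for all real $t$.
\item[(c)] Each $B_i=A(t_i)+e_1e_1^\top$ is invertible, and $n_i=B_i^{-1}e_1$ lies in $\ker A(t_i)$. With this choice of $N$, the matrices $B_i$, $D$ and $N^\top A(0)$ and their inverses are moderate.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $|\det(W_J^\top V_I)|$ is the product, over $j\in I$, of the distance from $W_J^\top v_j$ to the span of the preceding columns. Condition on those columns, and let $\nu$ be a unit vector orthogonal to them. The distance is at least $|(W_J\nu)^\top v_j|$. Some coordinate of $W_J\nu$ has absolute value at least $\sigma_{\min}(W)/\sqrt d\ge1/(\kappa d)$. Fixing the other coordinates of $v_j$ shows that the distance is below $s\in(0,1)$ with probability at most $2\kappa ds$. Thus a given minor of $C$ is below $s^d$ in absolute value with probability at most $2\kappa d^2s$.

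There are at most $d^4$ minors of orders $1$, $2$, $m-1$ and $m$. Take $s=1/(200L\kappa d^6)$. With the stated probability, all these minors and their reciprocals are moderate. The same then holds for
\[
t_i=-\frac{C_{1i}}{C_{2i}},\qquad
t_i-t_j=\frac{C_{1j}C_{2i}-C_{1i}C_{2j}}{C_{2i}C_{2j}},\qquad
u_j(t_i)=C_{2j}(t_i-t_j)\qquad(i\ne j).
\]
This gives (a). Let $c_1,\dots,c_m$ be the columns of $C$. By Lemma~\ref{lem:hess},
\begin{equation}\label{eq:lower}
A(t)\succeq\sum_j\beta\,u_j(t)^{q-2}\,c_jc_j^\top .
\end{equation}
The determinant is monotone on positive semidefinite matrices. Hence $p(t)\ge(\det C)^2\prod_j\beta u_j(t)^{q-2}$, which gives (b).

For (c), let $C_{(i)}$ be $C$ with its $i$-th column replaced by $e_1$. Up to sign, $\det C_{(i)}$ is a minor of order $m-1$. Adding $e_1e_1^\top$ to \eqref{eq:lower} at $t=t_i$ yields
\[
\det B_i\ge(\det C_{(i)})^2\prod_{j\ne i}\beta\,u_j(t_i)^{q-2},
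\]
so $B_i^{-1}$ is moderate. By Cramer's rule, the vector $C^{-\top}e_i\in\ker A(t_i)$ has first coordinate $\det C_{(i)}/\det C$. When rescaled to have first coordinate one, it solves $B_in=e_1$ and therefore equals $n_i$. Thus $D_{ii}=\det C/\det C_{(i)}$, and $D$ and $D^{-1}$ are moderate. Finally, $N^\top A(0)=DC^{-1}A(0)$, and $1/\det A(0)$ is moderate by (b).
\end{proof}

\subsection{Stable Recovery}\label{app:stable}

An \emph{$\eta$-oracle} for $F_\ell$ returns $F_\ell(x)$ with error at most $\eta$ whenever $\|x\|_\infty\le1$. By homogeneity, rescaling the input evaluates $F_\ell$ at any $x$ with error at most $\eta\|x\|_\infty^q$.

We use Sturm's theorem in the following form \citep[Chapter~2]{bpr}: the distinct zeros of a nonzero real polynomial $P$ in an interval can be counted with $\poly(\deg P)$ arithmetic operations and comparisons. Bisect repeatedly, keeping only the subintervals that contain a zero. This locates all zeros in $[-K,K]$ to within $\rho$ in $\poly(\deg P,\log(K/\rho))$ steps. The same method approximates radicals.

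\begin{proposition}[Stable recovery of one hidden layer]\label{prop:stable}
For $0<\varepsilon<1$, one can compute $\eta\in(0,\varepsilon]$ with $\log(1/\eta)\le\poly(d)\log(\kappa/\varepsilon)$ such that the following holds. Given an $\eta$-oracle for $F_\ell$, with probability at least $1-1/(100L)$ one obtains a matrix $\widehat W$ with $\|\widehat W-W\|_2\le\varepsilon$ and an $\varepsilon$-oracle for $F_{\ell+1}$, after relabeling layer $\ell$ and, if $\ell=1$, changing signs.

The numbers of oracle calls are the same as in the exact algorithm. Computing $\widehat W$, or answering one call to the new oracle, takes $\poly(d,\log(\kappa/\varepsilon))$ further arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
Work on the event of Lemma~\ref{lem:cond}, and let $T=[-K,K]$. Set
\[
\rho=\varepsilon/K_2,\qquad\theta=\rho^{qd}/(4K),\qquad\eta=\theta/K_1,
\]
where the moderate numbers $K_1\ge1$ and $K_2\ge10K$ are chosen below, independently of $\varepsilon$.

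\emph{Interpolation.}
Compute $\widehat S$, $\widehat A=V^\top\widehat S$ and $\widehat p=\det\widehat A$ as before, but from the inexact values. The query points have coordinates at most $1+3q$, and interpolation on $\{0,\dots,q\}^3$ is a fixed linear map. So each coefficient of $\widehat S-S$ is $O_{k,L}(\eta)$. Expanding the determinant, we find a moderate $K_1$ such that
\[
\|\widehat S(t)-S(t)\|_2,\quad\|\widehat A(t)-A(t)\|_2,\quad|\widehat p(t)-p(t)|
\]
are all at most $K_1\eta=\theta$ on $T$.

\emph{Crossing points.}
The zeros of $p$ are multiple and may leave the real axis under perturbation, so we use $P=\widehat p-2\theta$ instead. We have $P(t_i)\le-\theta$ for every $i$. If $t\in T$ is at distance at least $\rho$ from all the $t_i$, then Lemma~\ref{lem:cond}(b) gives $p(t)\ge4\theta$, and so $P(t)\ge\theta$. This applies to $t=t_i+\rho$. Hence $P$ has a zero within $\rho$ of each $t_i$, and every zero of $P$ in $T$ is within $\rho$ of some $t_i$.

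Locate the zeros of $P$ in $T$ to within $\rho$. Two of the resulting points are at most $4\rho\le0.4/K$ apart if they belong to the same $t_i$, and at least $0.6/K$ apart otherwise. Group them accordingly and keep one point from each group. After relabeling, we have $\widehat t_i\in T$ with $|\widehat t_i-t_i|\le2\rho$.

\emph{Weights.}
Write $\widehat X\approx X$ if $\|\widehat X-X\|_2\le K'\rho$ for a moderate $K'$ that does not depend on $K_2$. This relation is preserved by products of moderate matrices. For large enough moderate $K_2$, it is also preserved by inverting a matrix with a moderate inverse, since
\[
\|\widehat X^{-1}-X^{-1}\|_2\le2\|X^{-1}\|_2^2\,\|\widehat X-X\|_2
\quad\text{when}\quad
2\|X^{-1}\|_2\,\|\widehat X-X\|_2\le1.
\]
We have $\widehat A(\widehat t_i)\approx A(t_i)$, because $A$ has a moderate derivative on $T$. Lemma~\ref{lem:cond}(c) now gives
\[
\widehat n_i:=\bigl(\widehat A(\widehat t_i)+e_1e_1^\top\bigr)^{-1}e_1\approx n_i,
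\qquad
\widehat Z:=\widehat S(0)\bigl(\widehat N^\top\widehat A(0)\bigr)^{-1}\approx Z.
\]
The exact normalization divides the $i$-th column of $Z$ by $\pm1/D_{ii}$, whose reciprocal is moderate. Normalizing $\widehat Z$, with square roots computed to within $\rho$, therefore gives $\widehat W\approx W$.

\emph{The next oracle.}
For $\|y\|_\infty\le1$, use \eqref{eq:peel} with $\widehat W$ in place of $W$ and with $k$-th roots computed to within $\rho$. Since $(W^\top W)^{-1}$ is moderate, each exact query point $x$ is moderate and is replaced by some $\widehat x\approx x$. Then $F_\ell(\widehat x)\approx F_\ell(x)$, and the given oracle adds an error of at most $\eta\|\widehat x\|_\infty^q\approx0$. The extrapolation weights are $O_{k,L}(1)$, because the nodes have unit spacing and lie in $[0,q+1]$. So the returned value is $\approx F_{\ell+1}(y)$, uniformly in $y$.

Only a bounded number of moderate bounds have been used, and none depends on $K_2$. Taking $K_2$ larger than all of them makes both final errors at most $K_2\rho=\varepsilon$. The bounds on $\eta$ and on the running time follow from the definitions of $\rho$ and $\theta$, and from $\deg P\le qd$.
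\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
Put $\eta_L=\delta/d$. For $\ell=L-1,\dots,1$, let $\eta_\ell$ be the value of $\eta$ that Proposition~\ref{prop:stable} gives for $\varepsilon=\eta_{\ell+1}$. Since $L$ is fixed, $\log(1/\eta_\ell)\le\poly(d)\log(\kappa/\delta)$ for every $\ell$.

The given oracle for $f^\star$ is an $\eta_1$-oracle for $F_1$. Apply the proposition for $\ell=1,\dots,L-1$, with fresh randomness each time. The algorithm stops if it meets a zero divisor, a zero polynomial $P$, or a wrong number of groups, or if it exceeds its time budget. Thus the query and time bounds always hold.

With probability at least $0.99$, every stage succeeds. In that case $\|\widehat W_\ell-W_\ell\|_2\le\eta_{\ell+1}\le\delta$ for all $\ell$. The last oracle gives each $a_i=F_L(e_i)$ to within $\delta/d$, so $\|\widehat a-a\|_1\le\delta$.
\end{proof}

\end{document}
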